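# Sharp Growth of Rounding Errors under Failure Recovery in Coded QR Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded QR decomposition protects the $Q$-factor of the parallel Gram–Schmidt method with $f$ block rows of checksums, which are computed once and carried through the factorization. In exact arithmetic, recovery from node failures is perfect. We determine what recovery does to rounding errors on a $p\times p$ grid, assuming that the $R$-factor is restored exactly.

Suppose that each lost block is decoded from the checksums of its own column. For every MDS code and every failure schedule, we show that the worst-case first-order backward error has order $\varepsilon\kappa^{\nu}$, up to factors depending on the grid and the code. Here $\varepsilon$ is the local rounding level, $\kappa$ is the condition number, and $\nu$ is an explicit combinatorial invariant of the schedule. The exponent can equal the number of failures, up to $p/2$. For every fixed $\kappa>1$, one failure per iteration can cause growth exponential in $p$.

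We then give a decoder that also overwrites healthy blocks, with the same critical-path bound and no cost in a failure-free run. If simultaneous failures lie in at most $f$ block rows and $\varepsilon\kappa$ is small, it is backward stable for any number of failure rounds. For all other correctable patterns its error is of order at most $\varepsilon\kappa$, provided that $\varepsilon\kappa^2$ is small. No decoder that reads only the vertically encoded factors can improve this order for all such patterns.

## 1. Introduction

Algorithm-based fault tolerance (ABFT) appends checksums to a matrix and lets the algorithm update them together with the data [3]. For QR decomposition, the orthogonal factor was regarded as an obstacle to this approach and was checkpointed instead [4]. Nguyen, Jeong and Grover [2], and then Nguyen, Weissburg and Jeong [1], removed the obstacle for the modified Gram–Schmidt (MGS) method. They showed that vertical checksums remain valid in every iteration, and that a sparse post-orthogonalization turns the coded output into an orthogonal matrix. Their scheme survives repeated failures at a small overhead.

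These guarantees concern exact arithmetic. QR decomposition, however, is chosen largely for its behavior in floating-point arithmetic: the MGS residual $\|A-QR\|$ stays at the rounding level even when $A$ is ill-conditioned. We ask whether this remains true after a failure has been repaired.

It does not, even if the code is well conditioned. Normalizing a column can magnify the error in its checksum relation by $\kappa$. In a failure-free run these magnified errors cancel in the product $QR$. Repairing one block destroys the cancellation, and what is left can be magnified again before the next repair. Our contributions are as follows.

- **The exact exponent.** For every failure schedule we find the power of $\kappa$ in the worst-case first-order backward error (Theorem 4.2). It can equal $m$ for $m\le p/2$ failures. It is asymptotic to $\sqrt{2m/\pi}$ for $m$ random failures when $1\ll m\ll\sqrt p$. It is at most one if every column fails in every iteration.
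- **Well-conditioned inputs.** For $\kappa=1+\eta$ with $\eta$ small, the worst first-order growth over all schedules is $\exp(p\,e^{-\Theta(1/\eta)})$ on large grids, up to factors polynomial in $p$ and the conditioning of the code (Theorem 4.4).
- **A stable decoder.** If each round of failures lies in at most $f$ block rows and $\varepsilon\kappa$ is small, decoding those rows in their entirety retains the failure-free bounds on the residual, the orthogonality and the solution of a linear system (Theorem 5.1). With $f+1$ rows, a factor $\kappa$ can be unavoidable for decoders that use only vertical checksums and the computed factors (Theorem 5.2).

The lower bounds of Section 4 need only one rounding error in the whole computation. They are worst-case statements in the standard rounding model, and we report no experiments.

## 2. System Model and Problem Formulation

**Notations:** We write $\|\cdot\|$ for the spectral norm, $[p]$ for $\{1,\dots,p\}$, and $M_j$ for the $j$-th block column of $M$. The relation $x\lesssim y$ means $x\le(2p\mu)^Cy$, where $C$ is an absolute constant and $\mu$ is defined in (2.1).

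**Computation of interest:** A nonsingular $n\times n$ matrix $A$ is distributed over a $p\times p$ grid in $b\times b$ blocks, where $n=pb$ and $b\ge3$. It is factored by the parallel block MGS algorithm of [1].

**Checksums:** We use out-of-node storage. Let $1\le f\le p/2$, and let $\widetilde G$ be any $f\times p$ matrix whose square submatrices are all nonsingular. This is the maximum distance separable (MDS) property. Put
$$G=\widetilde G\otimes I_b,\qquad \widetilde A=\begin{bmatrix}A\\ GA\end{bmatrix},\qquad H=\begin{bmatrix}-G&I\end{bmatrix}.$$
The vectors in $\ker H$ are the *codewords*, and $Hw$ is the *syndrome* of $w$.

For a set $L$ of $f$ of the $p+f$ block rows, the corresponding square submatrix of $H$ is nonsingular. Let $D_L$ contain its inverse in the rows $L$ and zeros elsewhere. Define
$$P_L=I-D_LH,\qquad \mu=\|H\|\max_L\|D_L\|. \tag{2.1}$$
Then $P_Lw$ is the unique codeword that agrees with $w$ outside $L$. The number $\mu$ measures the conditioning of the code, and bounds both $\|H\|$ and $\|D_L\|$.

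Condition numbers refer to the matrix being factored, $\widetilde A$. They differ from those of $A$ by a factor of at most $\mu$.

**Failure model:** Nodes fail between iterations, at most $f$ in each column. A *schedule* $\mathcal F\subseteq\{0,\dots,p\}\times[p]$ contains $(t,j)$ if block column $j$ is repaired after iteration $t$.

The *column-wise decoder* of [1] solves for the lost data blocks of that column and recomputes its lost checksums. It therefore applies $P_L$ to the column, where $L$ is the set of failed rows. If fewer than $f$ nodes of the column fail, we pad $L$ with the unused checksum rows.

The factorization never reads a finished row of $R$ again, so protecting $R$ is a separate storage problem. We assume that $R$ is restored exactly, and we omit the horizontal checksums.

**Rounding model:** The algorithm overwrites an array $W=[W_1\ \cdots\ W_p]$.

**Definition 2.1.** An *$\varepsilon$-run* is any execution of the following operations. Each error term $F,F',F''$ has norm at most $\varepsilon$ times that of the block column being processed.

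1. *Encoding.* Set $W_j=\widetilde A_j+F$ for every $j$.
2. *Iteration $t=1,\dots,p$.* Factor $W_t=Q_tR_{tt}+F$, where $\|Q_t^TQ_t-I\|\le\varepsilon$ and $R_{tt}$ is upper triangular with positive diagonal. Store $Q_t$ in $W_t$. For every $j>t$, set
$$R_{tj}=Q_t^TW_j+F',\qquad W_j\leftarrow W_j-Q_tR_{tj}+F''.$$
3. *Repair of column $j$.* Set $W_j\leftarrow P_LW_j+F$.

After iteration $t$, the columns $j\le t$ are *finished* and the others are *trailing*. We write $Q$ for the final array and $Q_{\rm d}$ for its $n$ data rows.

The algorithm in [1] factors each panel by Gram–Schmidt with reorthogonalization. By standard bounds [11, 12], a floating-point execution with unit roundoff $u$ is an $\varepsilon$-run with $\varepsilon=\mathrm{poly}(n,\mu)\,u$. This presumes panels of full numerical rank and decoding coefficients stored to working accuracy.

### 2.1. Problem Statement

For the column-wise decoder, define the first-order amplification factor and its worst case by
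$$\operatorname{amp}(A,\mathcal F)=\limsup_{\varepsilon\to0}\ \sup\frac{\|A-Q_{\rm d}R\|}{\varepsilon\|\widetilde A\|},\qquad \Gamma(\mathcal F,\kappa)=\sup_{\kappa_2(\widetilde A)\le\kappa}\operatorname{amp}(A,\mathcal F).$$
The inner supremum is over all $\varepsilon$-runs with schedule $\mathcal F$ and all choices of failed rows. We want to determine $\Gamma$, and to find a decoder whose backward error does not depend on $\kappa$. Table 1 summarizes the results.

| Decoder | Failures in each round | Worst-case backward error |
|---|---|---|
| Column-wise [1] | at most $f$ per column | $\varepsilon\kappa^{\nu(\mathcal F)}$, with $\nu$ up to $p/2$ |
| Construction 1 | at most $f$ per column | $\varepsilon\kappa$ |
| Construction 1 | within $f$ block rows | $\varepsilon$ |

*Table 1. Dependence on $\kappa$ for small $\varepsilon$, omitting factors that depend on the grid and the code.*

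## 3. Preliminaries and Related Work

### 3.1. Checksum preservation in finite precision

Except when constructing examples, we scale so that $\|\widetilde A\|=1$. After iteration $t$, let $R^{(t)}$ agree with $R$ in its first $t$ block rows and with the identity in the others. The current residual is
$$\Delta=WR^{(t)}-\widetilde A. \tag{3.1}$$
An iteration changes $\Delta$ only by its local errors $-F$ and $F''$. A repair that changes $W$ by $E$ changes $\Delta$ by $ER^{(t)}$.

Let $\tau(j)$ be the largest $t<j$ with $(t,j)\in\mathcal F$, or $0$ if there is none. Let $R^\tau$ be obtained from $R$ by deleting every block $R_{kj}$ with $k\le\tau(j)$. The following lemma replaces the exact checksum-preservation lemma of [1].

**Lemma 3.1.** *Consider an $\varepsilon$-run with $\varepsilon\le1/2$ in which all stored block columns have norm at most $2$. Let $s_k=HQ_k$ be the syndrome of panel $k$ when it is produced. Then*
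$$[s_1\ \cdots\ s_p]\,R^\tau=[d_1\ \cdots\ d_p],\qquad \|d_j\|\lesssim\varepsilon.$$

*Proof.* Since $HP_L=0$ and $H\widetilde A=0$, we have $\|HW_j\|\lesssim\varepsilon$ after a repair of column $j$ and after encoding. Each iteration $k$ with $\tau(j)<k<j$ adds $-s_kR_{kj}+HF''$ to this syndrome. Iteration $j$ equates the result to $s_jR_{jj}+HF$. ∎

Without failures, the syndromes are governed by $R^{-1}$. With failures, they are governed by $(R^\tau)^{-1}$, which can be far larger.

### 3.2. Related work

Without failures, MGS has a residual of order $u$ and a loss of orthogonality of order $u\kappa$ [8]. The same holds for block MGS with a stable panel factorization [9, 10].

Luk and Park [5] analyzed the effect of rounding on checksums used to detect and locate a transient error in LU and QR decompositions. Later work on real-number codes seeks well-conditioned decoding matrices [6, 7], that is, a small $\mu$. The numerical comparison of submatrix condition numbers in [1] has the same purpose. The growth studied here is of a different kind: $\mu$ is paid a bounded number of times, whereas $\kappa$ can be paid once per failure. We know of no earlier analysis of this compounding.

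**Remark 1 (scope).** In [1], the intermediate $Q$-factor is the whole array $W$, trailing columns included, and it is recovered from vertical checksums. This is the decoder we analyze. The worked example in [1] also mentions horizontal checksums for unprocessed columns, and Du et al. [4] recover the trailing matrix in that way. Our compounding results do not apply to that variant. The factor $\kappa$ caused by the vertical recovery of one finished block (Corollary 4.3(b)) applies to both variants of the scheme in [1].

## 4. Error Growth under Column-Wise Recovery

### 4.1. The exponent of a schedule

An error in panel $k$ reaches later panels along many paths, whose contributions may cancel. Compounding occurs when repairs cut some of these paths and leave others intact.

**Definition 4.1.** Write $k\to j$ if $\tau(j)<k<j$. Write $k\Rightarrow l$ if both of the following hold:

- there is a path $k\to\cdots\to l$;
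- some $m$ with $k<m\le l$ has $\tau(m)\ge k$.

Put
$$t^*=\min\Big\{p-1,\ \max_{(t,j)\in\mathcal F}\min(t,j)\Big\},$$
with $t^*=0$ for the empty schedule. The *exponent* $\nu(\mathcal F)$ is the largest number of terms in a chain
$$1\le k_1\Rightarrow k_2\Rightarrow\cdots\Rightarrow k_\nu\le t^*.$$
It is $0$ if $t^*=0$.

**Theorem 4.2.** *Let $\nu=\nu(\mathcal F)$. For every $\kappa\ge1$ we have $\Gamma(\mathcal F,\kappa)\lesssim(2p\kappa)^\nu$. If $\nu\ge1$ and $\kappa\ge6p$, then*
$$\Gamma(\mathcal F,\kappa)\ \ge\ \frac1{3\mu\sqrt p}\Big(\frac\kappa{6p}\Big)^{\nu}.$$
*The lower bound is achieved with one relative error in one stored entry, and with one lost data block per repair.*

The proof is in Appendix A.1, and that of the next corollary is in Appendix A.2.

**Corollary 4.3.**

*(a) Every schedule has $\nu\le\min\{|\mathcal F|,p/2\}$. For $1\le m\le p/2$, the schedule $\mathcal F_m=\{(2a-1,2a):a\in[m]\}$ has $\nu=m$. Moreover, for every $K\ge1$,*
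$$\Gamma(\mathcal F_m,9K)\ge \frac{K^m}{3\mu\sqrt p}.$$

*(b) A single repair after any iteration $t\ge1$ gives $\nu=1$.*

*(c) If every round of repairs involves all $p$ columns, then $\nu\le1$.*

*(d) Let $\mathcal F$ consist of $m$ independent uniform points of $[p]^2$, where $m\to\infty$ and $m^2/p\to0$. Then $\nu/\sqrt m\to\sqrt{2/\pi}$ in probability.*

**Example 1.** Take $p=16$, $m=8$ and $K=100$. The proof of (a) gives an input with condition number below $405$. On it, eight failures in eight different iterations have a first-order amplification factor of at least $10^{16}/(12\mu)$.

**Remark 2.** Adding failures can lower the exponent. A diagonal failure pattern that hits every column in every iteration, as in the experiments of [1], falls under (c). Such a test cannot reveal compounding.

### 4.2. Well-conditioned inputs

Theorem 4.2 concerns large $\kappa$. The next theorem shows that no fixed bound $\kappa>1$ prevents exponential growth in $p$.

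**Theorem 4.4.** *Let $0<\eta\le1$.*

*(a) Put $d=\lceil e^{54/\eta}\rceil$ and let $p\ge d+3$. The schedule $\mathcal F=\{(t,t+d+1):1\le t\le p-d-1\}$, which has at most one failure per iteration, satisfies*
$$\Gamma(\mathcal F,1+\eta)\ \ge\ \frac{c\,\eta^2}{d\mu\sqrt p}\,2^{p/d}$$
*for an absolute constant $c>0$.*

*(b) If $\eta\le1/12$, then every schedule satisfies $\Gamma(\mathcal F,1+\eta)\lesssim2^{p/d'}$, where $d'=2^{1/(12\eta)-2}$.*

The proof is in Appendix A.3. When $\mu$ is polynomial in $p$, the worst case over schedules thus passes from polynomial to superpolynomial at $\kappa-1\asymp1/\log p$. The rate near $\kappa=1$ is very small, so on small grids the relevant bound is Corollary 4.3(a).

## 5. A Stable Decoder

### 5.1. Whole-row recovery

The matrix $R^{(t)}$ acts on $W$ from the right, and a decoder acts from the left. The two commute when the same decoding map is applied to every column. This suggests discarding more than the failure has destroyed.

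**Construction 1 (whole-row decoder).** After an iteration in which some node fails, repair all $p$ block columns.

1. If the failed nodes lie in at most $f$ block rows, choose a set $L$ of $f$ block rows containing them. Apply the same $P_L$ to every column, overwriting the healthy blocks in those rows too. We call such a round *aligned*.
2. Otherwise, use in each column any set of $f$ rows containing that column's failed nodes.

Any round with at most $f$ failures in total is aligned.

To solve $A\mathbf x=\mathbf y$, we follow Björck [8] and append the encoded right-hand side as a last column. It is updated and repaired like the others, but is never a pivot. Let $\mathbf z$ be its column of $R$. Back substitution gives $\widehat{\mathbf x}$ with $(R+\delta R)\widehat{\mathbf x}=\mathbf z$ and $\|\delta R\|\le\varepsilon\|R\|$.

In the next theorem, $G_0$ is any matrix with $G_0^TG_0=I+G^TG$, such as the post-orthogonalization matrix of [1]. The bounds are not restricted to first order.

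**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Put $B=(2p\mu)^C$ and $\kappa=\kappa_2(\widetilde A)$, and consider any $\varepsilon$-run that uses Construction 1.*

*(a) If all rounds are aligned and $B\varepsilon\kappa\le1$, then*
$$\|A-Q_{\rm d}R\|\le B\varepsilon\|\widetilde A\|,\qquad \|(G_0Q_{\rm d})^T(G_0Q_{\rm d})-I\|\le B\varepsilon\kappa,$$
$$\|\mathbf y-A\widehat{\mathbf x}\|\le B\varepsilon\|\widetilde A\|\,\|\widehat{\mathbf x}\|.$$

*(b) For arbitrary rounds with at most $f$ failures per column, if $B\varepsilon\kappa^2\le1$, then $\|A-Q_{\rm d}R\|\le B\varepsilon\kappa\|\widetilde A\|$.*

The proof is in Appendix A.4.

### 5.2. Optimality

The factor $\kappa$ in (b) cannot be removed by a cleverer use of the same data. This includes nonlinear decoders and decoders that exploit orthogonality.

**Theorem 5.2.** *For every $K\ge1$ and all sufficiently small $\varepsilon$, there are inputs $A,A'$ whose encodings have norm at most $2$ and condition number at most $4K$, with the following properties.*

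1. *$\|A-A'\|\ge\varepsilon K/2$.*
2. *There are $\varepsilon$-runs of the first iteration on $A$ and $A'$ that produce the same block row of $R$.*
3. *The two resulting arrays agree outside $f+1$ nodes. These nodes lie in distinct rows, with one in column $1$ and $f$ in column $2$.*

*Consequently, suppose that these nodes fail. Any deterministic continuation that reads only the surviving array and $R$ has relative backward error at least $\varepsilon K/8$ on one of the two inputs.*

The proof is in Appendix A.5. The theorem does not cover methods that also consult horizontal checksums or a stored copy of $A$.

### 5.3. Overhead analysis

Construction 1 changes nothing in a failure-free run. In a round of failures, every column performs the $f$ reductions that [1] performs in an affected column. The columns occupy disjoint nodes and work concurrently.

Hence the critical-path bound $T_{recov}=O(f/p)\cdot T_{QR}$ of [1] is unchanged in its $\alpha$-$\beta$-$\gamma$ cost model. The total traffic of a round is that of repairing all $p$ columns, which can be $p$ times larger than before.

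## 6. Conclusion and Discussion

A checksum relation that is exact in real arithmetic need not support accurate recovery. For coded Gram–Schmidt, the worst-case damage from column-wise recovery is determined by the times and columns of the failures, through the exponent $\nu$. Improving the conditioning of the code does not change this exponent. Repairing all columns together reduces it to at most one, and repairing the same rows in all columns removes the dependence on $\kappa$.

It remains open how often the growth of Section 4 occurs for matrices from applications under round-to-nearest arithmetic. In-node checksum storage is also not covered. A further question is whether horizontal checksums, computed only once, allow backward stable recovery from every pattern with at most $f$ failures per row and column.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 4.2

#### A.1.1. Supplementary lemmas

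**Lemma A.1.** *Let $\|\widetilde A\|=1$, and let $R_*$ consist of the first $t^*$ block rows and columns of its exact $R$-factor. Then*
$$\operatorname{amp}(A,\mathcal F)\lesssim1+\|(R_*^\tau)^{-1}\|,$$
*where the norm is $0$ if $t^*=0$.*

*Proof.* Call the right side $M$, and fix $A$. As $\varepsilon\to0$, all computed quantities converge to the exact ones, uniformly over $\varepsilon$-runs. Thus for small $\varepsilon$, Lemma 3.1 applies and gives $\|s_k\|\lesssim\varepsilon M$ for $k\le t^*$.

Encoding and the iterations contribute $\lesssim\varepsilon$ to $\Delta$. A repair $(t,j)$ contributes
$$(-D_LHW_j+F)\,R^{(t)}_{j,:}.$$
There are three cases.

- If $t<j$, then $HW_j$ is a sum of terms $-s_kR_{kj}$ with $k\le t\le t^*$, up to an error $\lesssim\varepsilon$.
- If $j\le t$ and $j<p$, then $j\le t^*$. The syndrome $HW_j$ equals $s_j$, unless column $j$ has already been repaired since it was finished. In that case its norm is $\lesssim\varepsilon$.
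- If $j=t=p$, then $t^*=p-1$ and the only nonzero block of $R^{(t)}_{j,:}$ is $R_{pp}$. Lemma 3.1 expresses $s_pR_{pp}$ as $d_p$ minus a sum of terms $s_kR_{kp}$ with $k\le t^*$.

Each of the at most $p(p+1)$ repairs therefore contributes $\lesssim\varepsilon M$. ∎

**Lemma A.2.** *Let $R$ be block upper triangular with $t\le p$ block columns, $\|R\|\le1$ and $\|R^{-1}\|\le\kappa$. Let $Y=(R^\tau)^{-1}$. Let $h(k)$ be the largest number of terms in a $\Rightarrow$-chain in $[t]$ that starts at $k$. Then*
$$\|Y_{k,:}\|\le\kappa\,(2p\kappa)^{h(k)-1}.$$

*Proof.* We use downward induction on $k$. Let $k^+$ be the least $m\in(k,t]$ with $\tau(m)\ge k$, or $t+1$ if there is none. Put $J=[k,k^+)$.

No block of $R_{JJ}$ is deleted in $R^\tau$. Hence $Y_{JJ}=(R^{-1})_{JJ}$, which has norm at most $\kappa$. Block inversion gives
$$Y_{k,:}=[\,0\ \ Y_{k,J}\ \ 0\,]-\sum_{m\ge k^+}Y_{k,J}\,R^\tau_{J,m}\,Y_{m,:}.$$
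Each $R^\tau_{J,m}$ is a submatrix of $R$ padded with zeros, so its norm is at most $1$.

If $R^\tau_{J,m}\ne0$, then $k'\to m$ for some $k'\in J$, and either $k'=k$ or $k\to k'$. Since also $m\ge k^+$, we have $k\Rightarrow m$, and so $h(m)\le h(k)-1$.

If the sum has no nonzero term, then $\|Y_{k,:}\|\le\kappa$. Otherwise $h(k)\ge2$, and
$$\|Y_{k,:}\|\le\kappa+p\kappa^2(2p\kappa)^{h(k)-2}\le\kappa(2p\kappa)^{h(k)-1}.\qquad∎$$

For the lower bounds we prescribe the $R$-factor. Let $U$ be upper triangular with positive diagonal, and with first diagonal entry $1$. Place its columns, in order, among the $n$ columns, and call these positions *active*. Let $x_0$ be the first active position. Let $R$ equal $U$ on the active positions and the identity on the others. Define $U^\tau$ by deleting the entries that are deleted in $R^\tau$.

**Lemma A.3.** *There is an input with exact factor $R$ that has, for every schedule and all small $\varepsilon$, an $\varepsilon$-run with a single relative error in one stored entry. There is a vector $\mathbf h$ for which this run satisfies the following, up to $O(\varepsilon^2)$.*

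1. *Active column $x$ is finished with syndrome $y_x\mathbf h$, where $yU^\tau=e_{x_0}^T$. Inactive columns have zero syndrome.*
2. *A repair in block column $j$ changes no data block except $(j,j)$. If a column has syndrome $\xi\mathbf h$, its part in that block changes by a vector of norm at least $|\xi|\varepsilon/(\mu\sqrt p)$.*

*Proof.* Take a unit vector $v\in\ker\widetilde G$. Let $\widetilde Q$ be an orthonormal basis of $\ker H$ whose column $x_0$ has data part $v\otimes e_1$ and zero checksums. Set $\widetilde A=\widetilde QR$.

Column $x_0$ has an entry $\beta$ with $|\beta|\ge p^{-1/2}$, say in data block row $i$. Multiply this entry by $1+\varepsilon$ just before its panel is factored, and perform every other operation exactly. Let $\mathbf h$ be the syndrome of this error. Its part in the first checksum block has norm $\varepsilon|\beta\widetilde g_{1i}|$.

All syndromes are $O(\varepsilon)$, and the computed triangular factor is $R+O(\varepsilon)$. So, up to $O(\varepsilon^2)$, the recursion in Lemma 3.1 holds with the exact $R$. This proves the first claim.

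In a repair of column $j$, let $L$ consist of data row $j$ and checksum rows $2,\dots,f$. The data block changes by the first block of the syndrome divided by $\widetilde g_{1j}$. Now $|\widetilde g_{1j}|\le\|H\|$ and $1/|\widetilde g_{1i}|\le\max_L\|D_L\|$. Hence $|\widetilde g_{1i}/\widetilde g_{1j}|\ge1/\mu$, which proves the second claim. ∎

#### A.1.2. Proof of the main theorem

*Upper bound.* If $\nu\ge1$, Lemma A.2 gives
$$\|(R_*^\tau)^{-1}\|\le\sqrt p\,\kappa(2p\kappa)^{\nu-1}\le(2p\kappa)^\nu.$$
The bound follows from Lemma A.1, which also covers $\nu=0$.

*Lower bound.* Put $K=\kappa/(6p)\ge1$. Fix a chain $k_1\Rightarrow\cdots\Rightarrow k_\nu\le t^*$, and choose $(t,j)\in\mathcal F$ with $\min(t,j)\ge k_\nu$.

We build $U$. It has a column $z_a$ in each block $k_a$, with diagonal entry $1/K$. All its other diagonal entries are $1$. Its remaining columns and its nonzero off-diagonal entries are as follows.

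- Put $x_0$ in block $k_1$, before $z_1$, and set $U_{x_0z_1}=-1$.
- For each $a<\nu$, take a path $k_a\to\cdots\to k_{a+1}$. Put one column in each of its intermediate blocks. Join $z_a$ to $z_{a+1}$ through these columns by entries $-1$.
- For each $a<\nu$, take $m\in(k_a,k_{a+1}]$ with $\tau(m)\ge k_a$. Put a column $c_a$ in block $m$, before $z_{a+1}$. Set $U_{z_ac_a}=-1$ and $U_{c_az_{a+1}}=1$.
- Put a column $w$ in block $\max(j,k_\nu+1)\le p$, and set $U_{z_\nu w}=-1$.

Every block contains at most two active columns. The absolute row and column sums of $U$ are at most $3$, so $\|U\|\le3$.

To bound $U^{-1}$, solve $yU=e_x^T$ for any active $x$. The two routes from $z_a$ to $z_{a+1}$ contribute opposite amounts. Hence at most one $y_{z_a}$ is nonzero, and it equals $\pm K$. It follows that all entries of $U^{-1}$ have modulus at most $K$. Thus $\|U^{-1}\|\le2pK$, and the input of Lemma A.3 has condition number at most $6pK=\kappa$.

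In $U^\tau$, the entries along each path remain, but $U_{z_ac_a}$ is deleted. The solution of $yU^\tau=e_{x_0}^T$ therefore has
$$y_{c_a}=0,\qquad y_{z_a}=K^a.$$

Consider the part of the final residual in data block row $j$ and column $w$. Only repairs of block column $j$ contribute to it.

- Suppose that $j>k_\nu$. Then $w$ is the only active column in block $j$. It acquires the syndrome $K^\nu\mathbf h$ in iteration $k_\nu$. It keeps this syndrome until the next repair of block column $j$, even if it is finished in the meantime, because $U_{ww}=1$. All other repairs find zero syndrome in it.
- Suppose that $j=k_\nu$. The first repair after $z_\nu$ is finished finds the syndrome $K^\nu\mathbf h$ in $z_\nu$. Its correction enters column $w$ of the residual multiplied by $U_{z_\nu w}=-1$. No other repair of block column $j$ contributes.

In both cases, Lemma A.3 shows that this part of the residual has norm at least $\varepsilon K^\nu/(\mu\sqrt p)-O(\varepsilon^2)$. Since $\|\widetilde A\|\le3$, the theorem follows. ∎

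### A.2. Proof of Corollary 4.3

(a) Each link $k_a\Rightarrow k_{a+1}$ supplies a repair $(t,j)$ with $k_a\le t<j\le k_{a+1}$. A further repair occurs at a time $t\ge k_\nu$. These repairs are distinct, so $\nu\le|\mathcal F|$.

The relation $k\Rightarrow k+1$ would require both $\tau(k+1)<k$ and $\tau(k+1)\ge k$. Thus $2\nu-1\le k_\nu\le p-1$, which gives $\nu\le p/2$.

For $\mathcal F_m$, take the chain $1\Rightarrow3\Rightarrow\cdots\Rightarrow2m-1$, with paths consisting of single edges. The matrix $U$ of Appendix A.1.2 then has absolute row and column sums at most $2+1/K$. Those of $U^{-1}$ are at most $2K+1$. The condition number is therefore at most $(2K+1)^2/K\le9K$, and the same residual bound applies.

(b) Here $t^*\ge1$, so $\nu\ge1$. Part (a) gives $\nu\le1$.

(c) Suppose that $k\Rightarrow l$. Then all columns are repaired at some time $t\in[k,l)$. A path from $k$ to $l$ contains an edge $k'\to j$ with $k'\le t<j$. But then $\tau(j)\ge t\ge k'$, a contradiction.

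(d) With probability $1-o(1)$, the $2m$ coordinates are distinct. Let $a$ be the largest number of pairwise disjoint intervals $[t,j]$ among the repairs with $t<j$. The links of a chain supply $\nu-1$ such intervals, so $\nu\le a+1$.

Conversely, suppose that $t_1<j_1<t_2<\cdots<t_a<j_a$. No repair occurs in a column numbered $t_i$, so $t_i\to t_{i+1}$. Also $\tau(j_i)=t_i$ and $t_a\le t^*$. Hence $t_1\Rightarrow\cdots\Rightarrow t_a$, and $\nu\ge a$.

There are $(1/2+o(1))m$ repairs with $t<j$, and their endpoints are in uniformly random order. Justicz, Scheinerman and Winkler [13] proved that among $r$ intervals with independent uniform endpoints, the largest pairwise disjoint family has size $(2/\sqrt\pi+o(1))\sqrt r$ in probability. This gives the claim. ∎

### A.3. Proof of Theorem 4.4

(a) We use Fejér's polynomial [14],
$$\Phi(z)=\sum_{i=1}^d\frac{z^{d+1-i}-z^{d+1+i}}{i}.$$
The classical bound $|\sum_{i\le d}\sin(i\theta)/i|\le\pi+1$ gives $|\Phi|<9$ on the unit circle.

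Let $N$ be the $p\times p$ upper shift matrix. Put $\alpha=\eta/27$ and $U=I-\alpha\Phi(N)$, with one active column in each block. Since $\Phi(N)$ is a Toeplitz matrix with symbol $\Phi$, we have $\|U-I\|\le\eta/3$. The input of Lemma A.3 therefore has norm at most $4/3$ and condition number at most
$$\frac{1+\eta/3}{1-\eta/3}\le1+\eta.$$

The schedule retains exactly the first $d$ superdiagonals of $U$. Thus $y_1=1$, and
$$y_j=\alpha\sum_{i=1}^d\frac{y_{j-(d+1-i)}}i\qquad(j\ge2),$$
where $y_j=0$ for $j\le0$.

All terms are nonnegative, and $y_j\ge\alpha/d$ for $1\le j\le d$. The choice of $d$ gives $\alpha\sum_{i\le d}1/i\ge2$. Hence each later term is at least twice the minimum of the preceding $d$ terms, and
$$y_j\ge\frac\alpha d\,2^{\lfloor(j-1)/d\rfloor}.$$

Block column $p$ is repaired once, after iteration $p-d-1$. At that time its active column has syndrome $\xi\mathbf h$, where
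$$|\xi|=\alpha\sum_{i=1}^d\frac{y_{p-d-1-i}}i\ \ge\ \alpha\,y_{p-d-2}\ \ge\ \frac{\alpha^2}d\,2^{p/d-3}.$$
No other repair changes data block row $p$. Lemma A.3 gives the result.

(b) By Lemma A.1, it suffices to bound $(R_*^\tau)^{-1}$. Write $R$ for $R_*$, rescaled so that its singular values lie in $[1,1+\eta]$. Then $\|R^TR-I\|\le3\eta$.

Split $R$ after any block column. The identity $R_{11}^TR_{12}=(R^TR)_{12}$ and the bound $\|R_{11}^{-1}\|\le1$ give
$$\|R_{12}\|\le3\eta. \tag{A.1}$$

We use a dyadic decomposition, as is customary for triangular truncation [15]. Put $r=\lfloor1/(12\eta)\rfloor-1$ and $d_0=2^r\ge d'$. For each $j$, partition $\{k:\tau(j)<k<j\}$ into maximal aligned dyadic intervals of length at most $d_0$. There are at most two intervals of each length less than $d_0$. Number the intervals of length $d_0$ from the right by $a=0,1,\dots$.

This writes the strictly block upper triangular part of $R^\tau$ as a sum of $2r$ short layers and of long layers indexed by $a$. Within a layer, all intervals have the same length, and each column uses at most one of them. Up to permutations, a layer is thus a direct sum of submatrices of the kind bounded in (A.1).

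Let $\Lambda=\operatorname{diag}(2^{j/d_0}I_b)$. Conjugation by $\Lambda$ multiplies block $(k,j)$ by $2^{-(j-k)/d_0}$. On an interval with right endpoint $k_0$, this multiplier factors as
$$2^{-(k_0-k)/d_0}\cdot2^{-(j-k_0)/d_0}.$$
Both factors are at most $1$, and the second is at most $2^{-a}$ in long layer $a$. The strictly block upper triangular part of $\Lambda R^\tau\Lambda^{-1}$ therefore has norm at most
$$3\eta(2r+2)\le\tfrac12.$$
Its block diagonal part has least singular value at least $1$. Hence $\|(R^\tau)^{-1}\|\le2\cdot2^{p/d_0}$. Undoing the rescaling costs a factor of at most $2$. ∎

### A.4. Proof of Theorem 5.1

Scale so that $\|\widetilde A\|=1$. If a nonzero right-hand side is present, scale it so that the exact solution has norm $1$, and include its column in $W$, $R^{(t)}$ and $\Delta$. Definition 2.1 is invariant under these scalings. The constants hidden in $\lesssim$ below do not depend on $B$, which we choose last.

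**Step 1: the residual.** Call a state *tame* if $\|W_j\|\le2$ for all $j$ and $\|\Delta\|\le1/(2\kappa)$. We show by induction that every state is tame. This is clear after encoding.

In a tame state after iteration $t$, let $R_{11}$ be the leading part of $R$ with $t$ block columns. Then
$$W_{\le t}R_{11}=\widetilde A_{\le t}+\Delta_{\le t}.$$
The right side has least singular value at least $1/(2\kappa)$, and $\|W_{\le t}\|\le2\sqrt p$. So $\|R_{11}^{-1}\|\le4\sqrt p\,\kappa$. If the earlier states are also tame, then all computed blocks of $R$ are bounded, and
$$\|R^{(t)}\|\lesssim1,\qquad\|(R^{(t)})^{-1}\|\lesssim\kappa. \tag{A.2}$$

Now suppose that all states before the current one are tame. An iteration adds a term $\lesssim\varepsilon$ to $\Delta$. A round repairs every column, so it leaves $\|HW\|\lesssim\varepsilon$. Since $H\Delta=HWR^{(t)}$, it follows that $\|H\Delta\|\lesssim\varepsilon$ in all states so far. By (A.2), every tame state then satisfies
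$$\|HW\|=\|H\Delta(R^{(t)})^{-1}\|\lesssim\varepsilon\kappa. \tag{A.3}$$
Thus each round changes $W$, and hence $\Delta$, by $\lesssim\varepsilon\kappa$. There are at most $p+1$ rounds, so $\|\Delta\|\lesssim\varepsilon\kappa$.

If all rounds are aligned, we can do better. Since $P_L\widetilde A=\widetilde A$, an aligned round acts by
$$\Delta\leftarrow P_L\Delta+FR^{(t)}.$$
All the maps $P_L$ project onto the same subspace, so $P_{L'}P_L=P_L$. Each local error is therefore multiplied by at most one projection, however many rounds follow it. As $\|P_L\|\le1+\mu$, this gives
$$\|\Delta\|\lesssim\varepsilon. \tag{A.4}$$

In either part of the theorem, the hypothesis on $\varepsilon$ now gives $\|\Delta\|\le1/(2\kappa)$.

Finally, $\|I-Q_tQ_t^T\|\le1$. So an iteration increases a trailing norm by a factor of at most $1+3\varepsilon$, and it produces a panel of norm at most $1+\varepsilon$. Each round adds $\lesssim\varepsilon\kappa$. All block column norms therefore remain at most $2$.

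This completes the induction and proves both residual bounds. From now on, all rounds are aligned.

**Step 2: orthogonality.** In this step we leave out the right-hand side. Fix $k$, and let $W'$ and $\Delta'$ be the values just after iteration $k$. Put
$$V=(\widetilde A+\Delta')R^{-1}.$$
The final array is $Q=(\widetilde A+\Delta)R^{-1}$. By (A.2) and (A.4), $\|V-Q\|\lesssim\varepsilon\kappa$.

Let $R_{22}$ be the part of $R$ after block $k$. Then $R^{(k)}R^{-1}=I\oplus R_{22}^{-1}$, so
$$V_k=W'_k,\qquad V_{>k}=W'_{>k}R_{22}^{-1}.$$
Definition 2.1 gives $\|W_k'^TW'_k-I\|\le\varepsilon$ and $\|W_k'^TW'_{>k}\|\lesssim\varepsilon$. Hence the blocks of $Q^TQ-I$ in block row $k$, on and above the diagonal, are $\lesssim\varepsilon\kappa$. This holds for all $k$, so $\|Q^TQ-I\|\lesssim\varepsilon\kappa$.

By (A.3), the matrix $\begin{bmatrix}Q_{\rm d}\\GQ_{\rm d}\end{bmatrix}$ differs from $Q$ by $\lesssim\varepsilon\kappa$. Its Gram matrix is $(G_0Q_{\rm d})^T(G_0Q_{\rm d})$, which proves the orthogonality bound.

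**Step 3: the linear system.** The case $\mathbf y=0$ is trivial. Otherwise let $\mathbf x$ be the exact solution, and put $\bar{\mathbf x}=(\mathbf x^T,-1)^T$. Define
$$\mathbf v_k=R_{k,:}\bar{\mathbf x},\qquad \mathbf w=W_{>t}\bar{\mathbf x}_{>t},$$
where $t$ is the current iteration. The augmented input annihilates $\bar{\mathbf x}$, so (3.1) gives
$$\mathbf w+\sum_{k\le t}W_k\mathbf v_k=\Delta\bar{\mathbf x}. \tag{A.5}$$

Let $\omega$ be the largest value of $\|\mathbf w\|$ during the run. Initially $\|\mathbf w\|\lesssim\varepsilon$. Up to errors $\lesssim\varepsilon$, iteration $t$ sets $\mathbf v_t=Q_t^T\mathbf w$ and replaces $\mathbf w$ by $(I-Q_tQ_t^T)\mathbf w$. Thus it increases $\|\mathbf w\|$ by $\lesssim\varepsilon$, and $\|\mathbf v_t\|\lesssim\omega+\varepsilon$.

An aligned round changes $\mathbf w$ by $-D_LH\mathbf w$, up to an error $\lesssim\varepsilon$. Apply $H$ to (A.5) and use (A.3) and (A.4). This gives
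$$\|H\mathbf w\|\lesssim\varepsilon+\varepsilon\kappa\,\omega.$$
Summing over the run, we obtain $\omega\lesssim\varepsilon+\varepsilon\kappa\omega$. Since $B\varepsilon\kappa\le1$, it follows that $\omega\lesssim\varepsilon$.

The vectors $\mathbf v_k$ are the blocks of $R\mathbf x-\mathbf z$, where $R$ again denotes the square factor. Therefore
$$\|R(\widehat{\mathbf x}-\mathbf x)\|\lesssim\varepsilon(1+\|\widehat{\mathbf x}\|).$$
By (A.2), $\|\widehat{\mathbf x}-\mathbf x\|\le1/2$, and so $1/2\le\|\widehat{\mathbf x}\|\le3/2$. Finally,
$$\|A\widehat{\mathbf x}-\mathbf y\|\le\|(QR-\Delta)(\widehat{\mathbf x}-\mathbf x)\|\lesssim\varepsilon\|\widehat{\mathbf x}\|.\qquad∎$$

### A.5. Proof of Theorem 5.2

Call a row *marked* if it is the last row of its block row. Because $G=\widetilde G\otimes I_b$, the code is the orthogonal sum of a $p$-dimensional space supported on marked rows and a space supported on unmarked rows.

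Choose an orthonormal basis $\widetilde Q$ of the code adapted to this sum. Put its $p$ marked columns in blocks $2,\dots,p$, with at most two in each block. Choose a column $x$ in block $1$ and an unmarked column $w$ in block $2$.

Let $R$ have diagonal entry $1/K$ at $x$ and at the marked columns, and $1$ elsewhere. Let its only nonzero off-diagonal entry be $R_{xw}=1$. Set $\widetilde A=\widetilde QR$. Then $\|\widetilde A\|\le\sqrt3$ and $\kappa_2(\widetilde A)\le3K$. Since $b\ge3$, every block column has norm at least $1$. The first run is the exact run on $A$.

Let $\mathbf e$ be the coordinate vector of the marked row in data block row $1$. Take a set $L$ of $f$ other block rows, and put $\mathbf e'=D_LH\mathbf e$. This vector is supported on the marked rows of $L$, and $\mathbf e-\mathbf e'$ is a codeword. With $\zeta=\varepsilon K/2$, define
$$\widetilde A'=\widetilde A+\zeta(\mathbf e-\mathbf e')e_w^T.$$
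This is an encoded matrix, and $\|A-A'\|\ge\zeta$. For small $\varepsilon$ it satisfies the stated bounds on the norm and the condition number.

In the second run, use the same first block row of $R$. Take the panel to be
$$Q_1'=\widetilde Q_1+\zeta\,\mathbf e\,e_x^T,$$
and perform the subtractions exactly. We check Definition 2.1.

- The panel residual has norm $\zeta/K=\varepsilon/2$.
- The columns of $\widetilde Q_1$ vanish on marked rows, so $\|Q_1'^TQ_1'-I\|=\zeta^2\le\varepsilon$ for small $\varepsilon$.
- For every $j>1$ we have $\|\mathbf e^T\widetilde A_j\|\le1/K$. Hence
$$\|Q_1'^T\widetilde A'_j-R_{1j}\|\le\zeta/K+O(\zeta^2)=\varepsilon/2+O(\varepsilon^2).$$

Thus the second run is an $\varepsilon$-run for small $\varepsilon$.

After the iteration, the two arrays differ by $\zeta\mathbf e$ in column $x$ and by $-\zeta\mathbf e'$ in column $w$. These differences lie in node $(1,1)$ and in the nodes $L\times\{2\}$.

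If those nodes fail, a deterministic continuation returns the same product $Q_{\rm d}R$ for both inputs. This product is at distance at least $\zeta/2$ from one of $A$ and $A'$. Both encoded inputs have norm at most $2$, so the relative backward error is at least $\varepsilon K/8$ on that input. ∎
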